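\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vt}{\tilde V}
\newcommand{\Relay}{\texttt{Relay}}
\newcommand{\Learn}{\texttt{LearnRelay}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\bs}{\mathsf{base}}
\newcommand{\mk}{\mathsf{mask}}

\title{Provably Sample-Efficient Transfer from Any Stochastic Simulator\\ with a Weak Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
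\maketitle

\begin{abstract}
We study transfer reinforcement learning from an \emph{abstract simulator}, which models the latent dynamics of an environment but not its high-dimensional observations. Liu, Misra, Dud\'ik and Schapire showed that a deterministic simulator allows learning with sample complexity independent of the number of states. They asked whether similarity between simulated and real observations could replace determinism. We show that it can, and we determine how much similarity is needed. Suppose the learner has a \emph{weak decoder}, such as a state estimator trained on rendered images, that errs on at most an $\eta$ fraction of the observations of each state. The errors may be adversarial. For every fixed $\eta<1/2$ and \emph{every} stochastic simulator, our algorithm attains the robust value up to $\epsilon$ with polynomially many episodes, independently of the number of states. If the simulator is exact, the learned policy is near-optimal. The degree of the polynomial grows as $\log(1/(1-2\eta))$, and we prove that this order is optimal. At $\eta=1/2$ the sample complexity is quasi-polynomial and not polynomial. For $\eta>1/2$ no polynomial bound holds even for exact simulators.
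\end{abstract}

\section{Introduction}

A robot that is placed in a new building with a floor plan knows a great deal about how the world moves, and very little about how it looks. How much real experience does it need before it can use the plan? Liu et al.~\cite{liu} formalized this question as transfer from an abstract simulator. They showed that the answer need not depend on the size of the building, provided that the simulator is deterministic, the start is known, and reality differs only in that actions are sometimes replaced by others. The agent can then work out which actions really happened and replay them in the simulator.

Most simulators are not like this. Doors open, people walk by, and the robot is switched on in an unknown room. Replaying actions says nothing about such events. The difficulty is inherent: with a stochastic simulator, even an exact one, the number of episodes may have to grow polynomially with the number of states~\cite{amortila}.

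The main question left open in~\cite{liu} is whether state-independent guarantees survive without determinism. The route suggested there is to use similarity between simulated and real observations as well. In practice this similarity takes the form of a state estimator that was trained in simulation and works imperfectly on real images. We call it a \emph{weak decoder}. We assume only that, at each latent state, it misreads at most an $\eta$ fraction of the observations.

A weak decoder is not useful in any direct way. If a task requires $H$ consecutive correct readings, acting on the decoder succeeds with probability $(1-\eta)^H$. Its errors cannot be averaged away by supervised learning either. They are a fixed function of the image, so fitting its outputs just reproduces it. Finally, the states on which it must be corrected may be reachable only after it has been corrected on the earlier ones.

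In Section~\ref{sec:alg} we show that a simulator and a weak decoder together suffice, with no structural assumption on the dynamics. For $\eta\le 1/2$ and a decoder class $\Phi$, our algorithm uses
\[
  \bigl(H|\Acal|/\epsilon\bigr)^{O(\log(2/c))}\,\ln(2|\Phi|/\delta)
  \quad\text{episodes, where}\quad c=\max\{1-2\eta,\;1/H\}.
\]
The algorithm does not try to identify the true decoder. It outputs a \emph{relay}, a policy that passes control from one candidate decoder to another at moments when the two agree. The weak decoder sets the schedule of these handovers.

In Section~\ref{sec:lower} we prove that the exponent has the right order. Consequently, state-independent transfer with polynomially many episodes is possible for all simulators \emph{if and only if} $\eta<1/2$.

\section{Related Work}

\textbf{Transfer from simulators.} The closest work is~\cite{liu}. It needs no weak decoder, but it requires deterministic dynamics and action perturbations of level below $1/2$. Its bound for random starts is polynomial in the number of start states. We remove all three restrictions. Section~\ref{sec:setting} compares the two benchmarks. Wagenmaker et al.~\cite{wagenmaker} transfer exploration policies between nearby low-rank MDPs with a common observation space. Mahajan and Zhang~\cite{mahajan} bound the loss of direct transfer under an approximate emission function. Their loss grows with the mismatch, whereas ours tends to zero at a constant mismatch.

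\textbf{Provably efficient RL with rich observations.} Guarantees for block MDPs usually scale with the number of latent states~\cite{kal,jiang,du,misra}. Amortila et al.~\cite{amortila} showed that knowing the latent MDP does not remove this dependence. Their positive results need a coverage condition on the dynamics or exact state labels revealed in hindsight, as in~\cite{lee}. We assume neither. Our first test below is an average Bellman error in the sense of~\cite{jiang}. Our lower bounds hide information in states that are never visited twice, a device used in~\cite{sekhari,foster}.

\textbf{Learning from noisy labels.} Under Massart noise~\cite{massart}, and in imitation of a noisy expert~\cite{sriraman}, the label is drawn at random given the learner's input and remains informative at every input. A weak decoder can be wrong with certainty on a constant fraction of inputs. Improving a weak predictor through conditional independence goes back to co-training~\cite{blum}. Here there is no second view of the same state, and the future of the episode plays that role. A per-state accuracy condition also appears in~\cite{dobson}, in the context of planning in POMDPs.

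\textbf{Robust reinforcement learning.} We use robust dynamic programming for rectangular uncertainty sets~\cite{iyengar,nilim} as a black box.

\section{Problem Setting}

\subsection{Target environment}

The target environment is a block MDP with horizon $H\ge2$, a finite action set $\Acal$, and countable sets $\Scal$ of latent states and $\Xcal$ of observations. An episode starts in $s_1\sim P^\star_0$. At step $h$ the agent sees $x_h\sim q^\star(\cdot\mid s_h)$ and takes an action $a_h$. The reward $r_h\in[0,1]$ and the next state are then drawn from $P^\star_h(\cdot,\cdot\mid s_h,a_h)$. The agent sees rewards but not states. Different states emit disjoint sets of observations, so there is a \emph{perfect decoder} $\phi^\star:\Xcal\to\Scal$. Policies may be randomized and may depend on the history. The value of a policy $\pi$ is $V^\pi=\E_\pi[r_1+\dots+r_H]$.

\subsection{Abstract simulator}

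An \emph{abstract simulator} consists of a set $\Ucal_0$ of start distributions and, for each $(h,s,a)$, a set $\Ucal_h(s,a)$ of distributions of (reward, next state). It is \emph{exact} if all these sets are singletons. The action perturbations of~\cite{liu}, at any level and around any stochastic MDP, are another special case.

\begin{assumption}\label{a:sim}
$P^\star_0\in\Ucal_0$, and $P^\star_h(\cdot,\cdot\mid s,a)\in\Ucal_h(s,a)$ for all $h,s,a$.
\end{assumption}

\textbf{Robust abstract policy.} Let $\Vt_{H+1}=0$ and
\[
 \Vt_h(s)=\max_{a}\inf_{P\in\Ucal_h(s,a)}\E_{(r,s')\sim P}\bigl[r+\Vt_{h+1}(s')\bigr],
 \qquad \Vt_0=\inf_{P\in\Ucal_0}\E_{s\sim P}\bigl[\Vt_1(s)\bigr].
\]
Let $\rho_h(s)$ be a maximizing action. We call $\Vt_0$ the \emph{robust value}. To \emph{follow} a decoder $\phi$ means to play $\rho_h(\phi(x_h))$ at step $h$.

\subsection{The learning setting}\label{sec:setting}

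The learner receives the simulator, a finite class $\Phi$ of maps $\Xcal\to\Scal$, a weak decoder $\psi:\Xcal\to\Scal$, and parameters $\eta$ and $\epsilon,\delta\in(0,1)$. It can run episodes in the target environment.

\begin{assumption}[Realizability]\label{a:real}
$\phi^\star\in\Phi$.
\end{assumption}

\begin{assumption}[Weak decoder]\label{a:weak}
$\Pr_{x\sim q^\star(\cdot\mid s)}[\psi(x)\ne s]\le\eta$ for every $s\in\Scal$.
\end{assumption}

For example, suppose the simulator has its own emission function with perfect decoder $\psi$. Assumption~\ref{a:weak} holds if this emission is within total variation distance $\eta$ of $q^\star$ at every state.

The goal is a policy with $V^\pi\ge\Vt_0-\epsilon$. For an exact simulator, $\Vt_0$ is the optimal value, and this goal coincides with that of~\cite{liu}. For an inexact simulator,~\cite{liu} compete with the actual value of $\rho\circ\phi^\star$, which can exceed its guaranteed value $\Vt_0$.

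\section{Main Algorithm}\label{sec:alg}

Throughout, $\eta\le1/2$ and
\[
 c=\max\{1-2\eta,1/H\},\qquad k=20+\lceil4\log_2(1/c)\rceil,\qquad \Delta=\epsilon/(4H).
\]
The algorithm has two parts. The first turns any distribution $p$ over $\Phi$ into a policy. The second learns distributions for which that policy is good.

\subsection{The relay policy}

The \emph{label} that a decoder $\phi$ gives to an observation is its recommended action together with its rounded value,
\[
 \lambda_h(\phi,x)=\bigl(\rho_h(\phi(x)),\ \lfloor\Vt_h(\phi(x))/\Delta\rfloor\bigr).
\]
There are $L\le5|\Acal|H^2/\epsilon$ possible labels, however many states there are. The \emph{mass} of a label $y$ is $\mu_h(x,y)=p\{\phi:\lambda_h(\phi,x)=y\}$.

It is convenient to add dummy steps $0$ and $H+1$. They have reward $0$ and values $\Vt_0$ and $0$, and actions have no effect in them. All decoders, including $\psi$, give the same label there.

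\begin{algorithm}[t]
\caption{$\Relay(p)$}\label{alg:relay}
\begin{algorithmic}[1]
\State Let the \emph{leader} $\phi$ be any member of $\Phi$
\For{$h=0,\dots,H+1$}
\State Observe $x_h$ and let $y_h=\lambda_h(\phi,x_h)$
\State Step $h$ is a \emph{meeting} if $y_h=\lambda_h(\psi,x_h)$
\State Otherwise it is a \emph{timeout} if the last handover was at step $h-k$
\State At a meeting or timeout, draw a new leader $\phi\sim p(\cdot\mid\lambda_h(\phi,x_h)=y_h)$ \hfill // \emph{handover}
\State Take the action in $y_h$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:relay} follows one decoder at a time. We call the stretch between two handovers a \emph{leg}. The outgoing and incoming leaders predict the same value up to $\Delta$. So if leaders keep their promises over each leg on average, the predictions telescope and the relay earns about $\Vt_0$.

\subsection{Learning a relay in the target environment}

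A \emph{test} is an estimable quantity $G(p,\phi)$ that is nonnegative when $\phi=\phi^\star$. Exponential weights can then find distributions $p$ under which a \emph{random} decoder nearly passes every test. This says something about a new leader only if its label has non-negligible mass. The main difficulty is that the mass might shrink by a constant factor at every step.

We use five families of tests, defined in Appendix~\ref{app:tests}. Each states a property of $\phi^\star$.
\begin{enumerate}
\item Its value predictions hold over a leg.
\item It times out with probability at most $2^{-k}$.
\item It agrees with $\psi$ with probability at least $1-\eta$, whatever happened before.
\item The mass lost in a leg that it leads is bounded in terms of rollouts of $\psi$.
\item Any future that occurs after it disagrees with $\psi$ is at least as likely to occur after it agrees.
\end{enumerate}
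The last two hold because emission noise does not affect the future when the agent follows $\phi^\star$. Together, tests 2--5 show that a small negative power of the mass grows slowly from one meeting to the next. The mass is therefore unlikely ever to become very small.

Tests are estimated from \emph{probes}. For $0\le t\le v\le v'\le\min\{v+k,H+1\}$, probe $(t,v,v')$ is the following episode. Run the relay until $y_t$ is known, follow $\psi$ on steps $[t,v)$, and act uniformly at random on $[v,v')$. Then draw a uniformly random label and, if its mass is positive, restart the relay with a handover at that label. Algorithm~\ref{alg:learn} plays decoders against tests using the method of Freund and Schapire~\cite{fs}. Its parameters $T$ and $\sigma$ are set in Appendix~\ref{app:tests}.

\begin{algorithm}[t]
\caption{$\Learn$}\label{alg:learn}
\begin{algorithmic}[1]
\State Compute $\rho$ and $\Vt$. Let $p_1$ be uniform on $\Phi$ and $q_1$ uniform on the tests
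\For{$i=1,\dots,T$}
\State Run every probe once with $\Relay(p_i)$
\State Form unbiased estimates $\hat G_i(\phi)$ of $G(p_i,\phi)$ for all tests $G$ and all $\phi\in\Phi$
\State $p_{i+1}(\phi)\propto p_i(\phi)\exp\bigl(\sigma\,\E_{G\sim q_i}\hat G_i(\phi)\bigr)$ \hfill // favor decoders that pass
\State $q_{i+1}(G)\propto q_i(G)\exp\bigl(-\sigma\,\E_{\phi\sim p_i}\hat G_i(\phi)\bigr)$ \hfill // favor tests that are failed
\EndFor
\State \Return the policy that draws $i$ uniformly from $\{1,\dots,T\}$ and runs $\Relay(p_i)$
\end{algorithmic}
\end{algorithm}

\subsection{Sample complexity of \Learn}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that Assumptions~\ref{a:sim}--\ref{a:weak} hold with $\eta\le1/2$, and let $c=\max\{1-2\eta,1/H\}$. Then Algorithm~\ref{alg:learn} executes at most
\[
 \bigl(H|\Acal|/\epsilon\bigr)^{C\log_2(2/c)}\,\ln(2|\Phi|/\delta)
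\]
episodes, and with probability at least $1-\delta$ it returns a policy with $V^\pi\ge\Vt_0-\epsilon$.
\end{theorem}

All proofs are in the appendices. The bound depends on the simulator only through $H$ and $|\Acal|$. It is polynomial for each fixed $\eta<1/2$ and quasi-polynomial at $\eta=1/2$.

\section{Lower Bounds}\label{sec:lower}

Fix a simulator, a class $\Phi$ and a weak decoder $\psi$. We say that an algorithm \emph{succeeds} if, in every environment satisfying Assumptions~\ref{a:sim}--\ref{a:weak}, it returns a policy with $V^\pi\ge\Vt_0-\epsilon$ with probability at least $1/2$.

\begin{theorem}\label{thm:lower}
Let $b\ge14$ and $m\ge1$ be integers, and let $\eta=\frac12-\frac1b$ and $\epsilon=300^{-m}/4$. There is a problem with $|\Acal|=2$, $H=bm$ and $|\Phi|=b^m$ on which every successful algorithm needs at least
$\dfrac{(b/300)^m}{32\,m\log_2b}-1$ episodes.
\end{theorem}

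For fixed $\eta$ near $1/2$, take $b=\lfloor2/(1-2\eta)\rfloor$ and let $m\to\infty$. Any bound that is polynomial in $H$, $1/\epsilon$ and $\ln|\Phi|$ must then have degree at least $\log_{300}b-1$. At $\eta=1/2$ every $b$ is allowed. Taking $m=\lceil\log_2b\rceil$ gives a lower bound of $H^{\Omega(\log H)}$, while $1/\epsilon$ and $\ln|\Phi|$ are polynomial in $H$. Both bounds match the order of the exponent in Theorem~\ref{thm:upper}.

Theorem~\ref{thm:lower} uses uncertainty sets built for the purpose. The next result shows that the threshold is at $1/2$ even when there is no uncertainty at all.

\begin{theorem}\label{thm:exact}
Let $\eta\in(1/2,1]$, let $b\ge14$ and $m\ge1$ be integers, and let $\epsilon=(2\eta-1)^m/4$. There is a problem with an exact simulator, $|\Acal|=2$, $H=bm$ and $|\Phi|=b^m$ on which every successful algorithm needs at least
$\dfrac{((2\eta-1)b)^m}{32\,m\log_2b}-1$ episodes.
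\end{theorem}

Since $b$ is arbitrary, this rules out a polynomial bound for every $\eta>1/2$.

\section{Conclusion and Future Work}

A decoder that is right more often than not makes every abstract simulator usable, at a cost that does not depend on the number of states. We located the threshold for polynomial sample complexity and found the order of the degree as the threshold is approached.

Our results are statistical. The algorithm enumerates $\Phi$, and the constant $C$ given by our proof is large. An oracle-efficient version would be valuable. For exact simulators, we do not know whether the degree must grow as $\eta\to1/2$, or whether a polynomial bound holds at $\eta=1/2$.

\newpage
\appendix

The appendices are organized as follows.
\begin{itemize}
\item Appendix~\ref{app:tests} defines the tests and shows that the output of Algorithm~\ref{alg:learn} nearly passes them.
\item Appendix~\ref{app:relay} shows that passing the tests implies high value, which proves Theorem~\ref{thm:upper}.
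\item Appendix~\ref{app:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:exact}.
\end{itemize}

\section{Proofs for Algorithm~\ref{alg:learn}}\label{app:tests}

\subsection{The tests}

Let
\[
 \beta=\frac1{2k},\qquad\kappa=2^{1-k},\qquad\theta=\Bigl(\frac{\epsilon}{40H^2L}\Bigr)^{2k},\qquad\zeta=\theta^2 .
\]
Fix a distribution $p$ with full support. In an episode of $\Relay(p)$, write $\mu_h=\mu_h(x_h,y_h)$. Steps $0$ and $H+1$ are meetings of mass $1$. A handover at step $h$ is \emph{light} if it is a meeting with $\mu_h<\theta$ or a timeout with $\mu_h<\theta^2$. It is \emph{live} if neither it nor any earlier handover is light. Define
\[
 w_v(\phi)=\frac{\one\{v\text{ is a live handover},\ \lambda_v(\phi,x_v)=y_v\}}{\mu_v},
 \qquad U_t=\one\{t\text{ is a live meeting}\}\,\mu_t^{-\beta}.
\]
At a live handover $v$, the new leader has distribution $p(\phi)w_v(\phi)$.

An outer expectation $\E$ is over the relay. An inner expectation $\E^\phi_v$ is over a fresh continuation from $x_v$ in which the agent follows $\phi$. Thus $\E^\psi_t\E^\phi_v$ follows $\psi$ on $[t,v)$ and $\phi$ afterwards. Within a continuation, let
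\[
 I_h=\one\{\lambda_h(\phi,x_h)=\lambda_h(\psi,x_h)\},\quad
 \nu_h=\mu_h\bigl(x_h,\lambda_h(\psi,x_h)\bigr),\quad
 B_h=\one\{\nu_h<c/2\},\quad
 \gamma_h=\frac{\mu_t}{\max\{\nu_h,\theta\}} .
\]
Here $\phi$ is the decoder being tested and $t$ is the index of the test. So $B_h$ indicates that few decoders side with $\psi$, and $\gamma_h$ is the factor of mass lost between meetings at $t$ and $h$. Let $v^+$ be the first $h>v$ with $I_h=1$, or $v+k$ if that is earlier. This is where a leg led by $\phi$ from step $v$ ends. All sums over steps stop at $H+1$.

For $0\le t\le v\le H$, the first four families of tests are
\begin{align}
&\E\Bigl[w_v(\phi)\,\E^\phi_v\Bigl[\textstyle\sum_{h=v}^{v^+-1}r_h+\Vt_{v^+}(\phi(x_{v^+}))-\Vt_v(\phi(x_v))\Bigr]\Bigr],\tag{T1}\label{T1}\\
&\E\Bigl[U_t\,\one\{\text{no meeting in }(t,v]\}\,w_v(\phi)\,\E^\phi_v\bigl[2^{-k}-(1-I_{v^+})\bigr]\Bigr],\tag{T2}\label{T2}\\
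&\E\Bigl[U_t\,\E^\psi_t\Bigl[\textstyle\sum_{h=t+1}^{t+k}B_{t+1}\cdots B_{h-1}\,(I_h-1+\eta)\Bigr]\Bigr],\tag{T3}\label{T3}\\
&\E\Bigl[U_t\,w_t(\phi)\Bigl(1-\beta+\E^\psi_t\Bigl[\textstyle\sum_{h=t+1}^{t+k}(\beta B_{t+1}\cdots B_h+\kappa)I_h\gamma_h\Bigr]-\E^\phi_t\bigl[I_{t^+}B_{t^+}\gamma_{t^+}^\beta\bigr]\Bigr)\Bigr].\tag{T4}\label{T4}
\end{align}
For the fifth family, define
\[
 g_u(x,y)=\begin{cases}1/\max\{\mu_u(x,y),\theta\}&\text{if }y=\lambda_u(\psi,x),\\
 \one\{\mu_u(x,y)<\theta^2\}/(L\theta^2)&\text{otherwise.}\end{cases}
\]
Then $0\le g_u\le\theta^{-2}$ and $\sum_y\mu_u(x,y)g_u(x,y)\le2$. For $h\le u$, let $f_{h,u}(x,y)$ be the expectation of $g_u(x_u,y_u)\one\{\text{no meeting in }[h,u)\}$ for the relay restarted by a handover at step $h$ with $(x_h,y_h)=(x,y)$. In particular, $f_{u,u}=g_u$.

Take $0\le t\le v<u\le H$, and put $v'=\min\{v+k,u\}$ and $F=f_{v',u}(x_{v'},\lambda_{v'}(\phi,x_{v'}))$. Let $W$ indicate the event that $I_h=0$ for all $h\in[v,v')\setminus\{t\}$ and, if $v=t$, that $I_t=1$. The test is
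\begin{equation}
 \E\Bigl[U_t\bigl(\E^\psi_t[F]-\E^\psi_t\E^\phi_v[WF]\bigr)\Bigr].\tag{T5}\label{T5}
\end{equation}

\subsection{The perfect decoder passes}

We use the following consequence of the block structure. When the agent follows $\phi^\star$, its actions depend only on the latent states. So, given $s_h$, the observation $x_h$ is independent of the past and of the future. Moreover, $I_h=0$ has conditional probability at most $\eta\le1/2$.

\begin{lemma}\label{lem:valid}
For every $p$, every test is nonnegative at $\phi=\phi^\star$.
\end{lemma}

\begin{proof}
By Assumption~\ref{a:sim}, $\sum_{h'<h}r_{h'}+\Vt_h(s_h)$ is a submartingale when the agent follows $\phi^\star$. Optional stopping gives~\eqref{T1}. Under any policy, $\E[I_h\mid\text{past}]\ge1-\eta\ge1/2$. This gives~\eqref{T2} and~\eqref{T3}.

For~\eqref{T5}, condition on the latent states up to step $v'$. The variables $I_h$ for $h\in[v,v')\setminus\{t\}$ and $F$ are then independent, and each $I_h$ is at least as likely to be $1$ as $0$. Hence
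\[
 \E^\psi_t\E^{\phi^\star}_v[WF]\le\E^\psi_t\E^{\phi^\star}_v[I_v\cdots I_{v'-1}F]=\E^\psi_t[I_v\cdots I_{v'-1}F]\le\E^\psi_t[F].
\]
The equality holds because $\psi$ and $\phi^\star$ take the same actions while their labels agree.

For~\eqref{T4}, fix the episode up to a live meeting $t$ with $I_t=1$. Considering the cases $\gamma\le2^k$ and $\gamma>2^k$ shows that
\begin{equation}\label{eq:young}
 \gamma^\beta\le2(1-\beta)+\kappa\gamma\qquad\text{for all }\gamma\ge0 .
\end{equation}
Concavity also gives $\gamma^\beta\le1-\beta+\beta\gamma$. For $t<h\le t+k$, let the agent follow $\phi^\star$ from $s_h=s$, and define
\begin{align*}
 Y_h(s)&=\E\textstyle\sum_{u=h}^{t+k}(1-I_h)\cdots(1-I_{u-1})\,I_uB_u\gamma_u^\beta,\\
 Z_h(s)&=\E\textstyle\sum_{u=h}^{t+k}(I_hB_h)\cdots(I_uB_u)\,\gamma_u,\qquad
 Z'_h(s)=\E\sum_{u=h}^{t+k}I_h\cdots I_u\,\gamma_u .
\end{align*}
All three are $0$ after the last step of the sums. We prove by backward induction that
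\begin{equation}\label{eq:two}
 Y_h\le2(1-\beta)+\kappa Z'_h\qquad\text{and}\qquad Y_h\le1-\beta+\beta Z_h+\kappa Z'_h .
\end{equation}
Fix $s$ and drop the index $h$. Let $d=\Pr[I=0]\le1/2$ and $b=\Pr[IB=1]\le1-d$. Let a bar denote the average of a step-$(h+1)$ quantity over the next state. Since the next state is independent of $x_h$,
\[
 Y=\E[IB\gamma^\beta]+d\bar Y,\qquad Z=\E[IB\gamma]+b\bar Z,\qquad Z'=\E[I\gamma]+(1-d)\bar Z'\ge\E[I\gamma]+d\bar Z' .
\]
The first bound in~\eqref{eq:two} follows from~\eqref{eq:young}, the induction hypothesis and $b+d\le1$.

For the second bound, write $d=d_1+d_2$ with $d_1=\min\{d,b\}$. Since $d\le1-d$, we have $d_2\le1-d-b$. Apply the second bound to $d_1\bar Y$ and the first to $d_2\bar Y$:
\[
 Y\le(1-\beta)(b+d_1+2d_2)+\beta\bigl(\E[IB\gamma]+d_1\bar Z\bigr)+\kappa d\bar Z'\le1-\beta+\beta Z+\kappa Z' .
\]
This proves~\eqref{eq:two}.

The subtracted term in~\eqref{T4} is the average of $Y_{t+1}$ over $s_{t+1}$. In the term with $\E^\psi_t$, insert the factor $I_{t+1}\cdots I_{h-1}\le1$ into the $h$-th summand. After this, $\psi$ and $\phi^\star$ take the same actions wherever the summand is nonzero. So that term is at least the average of $\beta Z_{t+1}+\kappa Z'_{t+1}$, and~\eqref{eq:two} completes the proof.
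\end{proof}

\subsection{The learned relays nearly pass}

There are at most $J=(H+2)^3$ tests and at most $J$ probes. We estimate \eqref{T1} and~\eqref{T2} from probe $(v,v,\min\{v+k,H+1\})$, \eqref{T3} and~\eqref{T4} from the same probe with $v=t$, and~\eqref{T5} from probe $(t,v,v')$.

Each inner expectation is estimated by importance weighting. We multiply its integrand by $|\Acal|^{v'-v}$ if the random actions are those of the decoder being followed, and by $0$ otherwise. In~\eqref{T5} we also replace $F$ by its realized value in the restarted relay, multiplied by $L$ if the random label equals $\lambda_{v'}(\phi,x_{v'})$ and by $0$ otherwise. These estimates are unbiased for all $\phi$ at once. We have $U_t\le\theta^{-\beta}$, $w_v\le\theta^{-2}$, $U_tw_t\le\theta^{-1-\beta}$ and $\gamma_h\le1/\theta$. So all estimates are bounded in absolute value by
\[
 R=4(H+k)\,|\Acal|^kL\,\theta^{-3}.
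\]
Set $\Lambda=\ln(2J|\Phi|/\delta)$, $T=\lceil36R^2\Lambda/\zeta^2\rceil$ and $\sigma=\sqrt{\Lambda/T}/R$. The \emph{score} of a test $G$ is $\frac1T\sum_i\E_{\phi\sim p_i}G(p_i,\phi)$.

\begin{lemma}\label{lem:hedge}
With probability at least $1-\delta$, every test has score at least $-\zeta$.
\end{lemma}

\begin{proof}
Let $D=\frac32R\sqrt{\Lambda T}$. With payoffs in $[-R,R]$ and at most $e^\Lambda$ experts, exponential weights has regret at most $\Lambda/\sigma+\sigma TR^2/2=D$~\cite[Theorem 2.2]{cbl}. Applying this to both players gives, for every test $G$,
\[
 \sum_i\E_{\phi\sim p_i}\hat G_i(\phi)\ \ge\ \sum_i\E_{\phi\sim p_i}\E_{G'\sim q_i}\hat G'_i(\phi)-D\ \ge\ \sum_i\E_{G'\sim q_i}\hat G'_i(\phi^\star)-2D .
\]
Now apply the Azuma--Hoeffding inequality, with a union bound over at most $J+1$ events of probability at most $e^{-\Lambda}$. The last sum is at least $-D$ by Lemma~\ref{lem:valid}. The first sum is at most $D$ plus $T$ times the score of $G$. So the score is at least $-4D/T\ge-\zeta$.
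\end{proof}

\section{Proofs for Algorithm~\ref{alg:relay}}\label{app:relay}

Assume that the event of Lemma~\ref{lem:hedge} holds. From now on $\E$ and $\Pr$ refer to the returned policy, so they include the draw of $i$, and $p$ means $p_i$. Let $m_t=\E[U_t]\le\theta^{-\beta}$.

The proof has three steps. We first bound the mass lost over a gap of any length between meetings. We then show that $m_t$ grows slowly. Finally, we deduce that light handovers are rare and bound the value.

\subsection{Mass lost between meetings}

\begin{lemma}\label{lem:dom}
For $0\le t<u\le H$,\quad
$\E\bigl[U_t\,\mu_t\,g_u(x_u,y_u)\,\one\{\text{no meeting in }(t,u)\}\bigr]\le2m_t+H\zeta$.
\end{lemma}

\begin{proof}
Let $D_t$ be the left side. For $t<v\le u$, let
\[
 D_v=\E\Bigl[U_t\,\E^\psi_t\textstyle\sum_y\mu_v(x_v,y)f_{v,u}(x_v,y)\Bigr].
\]
Average~\eqref{T5} over $\phi\sim p$. The first term becomes $D_{v'}$.

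We claim that the second term becomes $D_v$. Drawing $\phi\sim p$ is the same as drawing a label $y$ with probability $\mu_v(x_v,y)$ and then performing a handover at $y$. On the event $W=1$, the relay keeps this leader until step $v'$. If $v'=u$, then $F=g_u(x_u,y_u)$. If $v'<u$, then $v'=v+k$ is a handover, and $F$ accounts for the rest of the episode. Finally, when $v=t$, the event $W=1$ selects the label $y_t$, which has mass $\mu_t$. This proves the claim.

Hence $D_v\le D_{v'}+\zeta$. Chain this inequality along $v=t,t+k,\dots$, and use $D_u\le2m_t$.
\end{proof}

\subsection{The drift inequality}

For a meeting $t\le H$, let $u$ denote the next meeting, and define
\[
 S_t=\E\bigl[U_t\,\one\{\text{all handovers before $u$ are live}\}\,B_u\gamma_u^\beta\bigr].
\]
Only $u\le H$ contributes, because $B_{H+1}=0$.

\begin{lemma}\label{lem:drift}
$S_t\le(1+1/H)\,m_t+1$.
\end{lemma}

\begin{proof}
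Write $S_t=\sum_{j\ge0}S^{(j)}$, where $S^{(j)}$ is the contribution of $u\in(t+jk,\,t+(j+1)k]$. In that case there are exactly $j$ timeouts between the two meetings.

\emph{No timeout.} Let $N=\E\bigl[U_t\E^\psi_t\sum_{h=t+1}^{t+k}B_{t+1}\cdots B_h\bigr]$. The average of $I_h$ over $\phi\sim p$ is $\nu_h\le1-(1-c/2)B_h$. So~\eqref{T3} gives
\[
 -\zeta\le\eta(m_t+N)-(1-c/2)N .
\]
If $c=1-2\eta$, this says $N\le(1-c)m_t+2\zeta$. If $c=1/H$, it gives $N\le(1+2/H)m_t+4\zeta$, since $\eta\le1/2$ and $H\ge2$. In both cases $N\le(1-c+3/H)m_t+4\zeta$.

Next, $\E_{\phi\sim p}[w_t(\phi)I_h]\,\gamma_h\le(\nu_h/\mu_t)\gamma_h\le1$. The subtracted term of~\eqref{T4} averages to $S^{(0)}$. Therefore
\begin{equation}\label{eq:S0}
 S^{(0)}\le(1-\beta)m_t+\beta N+\kappa k\,m_t+\zeta\le(1+1/H-\beta c+\kappa k)\,m_t+2\zeta .
\end{equation}

\emph{At least one timeout.} Let
\[
 a_j=\E\bigl[U_t\,\one\{t+jk\text{ is a live handover, no meeting in }(t,t+jk]\}\bigr].
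\]
Then $a_0=m_t$, and~\eqref{T2} gives $a_{j+1}\le2^{-k}a_j+\zeta$. Hence $a_j\le2^{-kj}m_t+2\zeta$.

Put $M=m_t+H\zeta$, so that $a_j\le M\le2/\theta$. At a meeting $u$ we have $\gamma_u=\mu_tg_u(x_u,y_u)$. Apply Lemma~\ref{lem:dom} to each of the at most $k$ values of $u$ in $S^{(j)}$. Using $\gamma^\beta\le1+\sqrt\gamma$ and the Cauchy--Schwarz inequality, we get
\[
 S^{(j)}\le a_j+\sqrt{a_j\cdot2kM}\le2\sqrt{k\,a_jM}\le2\sqrt k\,\bigl(2^{-kj/2}M+\sqrt{2\zeta M}\bigr).
\]
Summing over $1\le j\le H/k$ and using $\zeta=\theta^2$ yields
\begin{equation}\label{eq:Sj}
 \textstyle\sum_{j\ge1}S^{(j)}\le4\sqrt k\,2^{-k/2}M+H\sqrt{2\theta}.
\end{equation}

\emph{Combining the two cases.} For $k\ge20$ we have $4k^22^{-3k/4}+8k^{3/2}2^{-k/4}\le23$, and our choice of $k$ gives $2^{-k/4}\le c/32$. Hence $\kappa k+4\sqrt k\,2^{-k/2}\le c/(2k)=\beta c$. Adding~\eqref{eq:S0} and~\eqref{eq:Sj},
\[
 S_t\le(1+1/H)m_t+(H+2)\zeta+H\sqrt{2\theta}.
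\]
The last two terms are each at most $1/2$, because $\theta\le1/(8H^2)$.
\end{proof}

\subsection{Analysis of the sample complexity}

Let $\tau$ be the first light handover, or $H+1$ if there is none.

\begin{lemma}\label{lem:light}
$\Pr[\tau\le H]\le\epsilon/(2H)$.
\end{lemma}

\begin{proof}
\emph{Light meetings.} For $1\le u\le H$, let $o_u=\theta^{-\beta}\Pr[\tau=u\text{ is a meeting}]$. Then
\[
 m_u+o_u=\E\bigl[\one\{u\text{ is a meeting, all earlier handovers are live}\}\max\{\mu_u,\theta\}^{-\beta}\bigr].
\]
Consider the event inside the expectation. If $B_u=0$, the integrand is at most $(2/c)^\beta\le2$. If $B_u=1$, it equals $U_t\gamma_u^\beta$, where $t$ is the previous meeting. With $\omega=(1+1/H)^{-1}$, Lemma~\ref{lem:drift} gives
\[
 \sum_{u=1}^H\omega^u(m_u+o_u)\le2H+\sum_{t=0}^{H-1}\omega^{t+1}S_t\le3H+\sum_{t=0}^{H-1}\omega^tm_t .
\]
Since $m_0=1$ and $\omega^H\ge1/e$, we obtain $\sum_uo_u\le e(3H+1)\le10H$. So $\tau$ is a light meeting with probability at most $10H\theta^\beta\le\epsilon/(4H)$.

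\emph{Light timeouts.} Suppose that $\tau=u$ is a timeout and $t$ is the last meeting before it. Then $U_t\mu_t\ge\theta^{1-\beta}$ and $g_u(x_u,y_u)=1/(L\theta^2)$. By Lemma~\ref{lem:dom} and Markov's inequality, this event has probability at most $L\theta^{1+\beta}(2\theta^{-\beta}+H\zeta)\le3L\theta$. Summing over $t<u$ gives $3H^2L\theta\le\epsilon/(4H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $0=v_0<\dots<v_n=\tau$ be the handovers up to $\tau$, and let $\phi_j$ be the leader drawn at $v_j$. Summing the scores of~\eqref{T1} over $v$ gives
\[
 \E\Bigl[\sum_{h<\tau}r_h+\sum_{j<n}\Bigl(\Vt_{v_{j+1}}(\phi_j(x_{v_{j+1}}))-\Vt_{v_j}(\phi_j(x_{v_j}))\Bigr)\Bigr]\ge-(H+1)\zeta .
\]
At each handover, the values of the two leaders differ by less than $\Delta$. So the second sum is at most $H\one\{\tau\le H\}-\Vt_0+H\Delta$. Rewards are nonnegative, so Lemma~\ref{lem:light} gives
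\[
 V^\pi\ge\Vt_0-\epsilon/2-\epsilon/4-(H+1)\zeta\ge\Vt_0-\epsilon .
\]
The number of episodes is at most $JT=(H|\Acal|/\epsilon)^{O(k)}\ln(2|\Phi|/\delta)$, and $k=O(\log(2/c))$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{A common template}

Let $K=b^m$ and $H=bm$. The two actions are \emph{stay} and \emph{exit}. At each step a \emph{seed} is drawn uniformly from $\{1,\dots,N\}$, where $N$ is large. The \emph{record} $o_h$ lists the seeds up to step $h$ and the actions before step $h$. An observation has the form $x=(o,z^1,\dots,z^K,z^\psi)$, and we call the entries $z$ its \emph{tags}. The decoders are $\phi_j(x)=(o,z^j)$ for $j\le K$, and $\psi(x)=(o,z^\psi)$.

Each construction specifies a \emph{reference process} for tags and rewards, which ignores the seeds. In it, each candidate $j$ is \emph{due} at each step independently with probability $1/b$.

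Each construction also specifies environments $M(i,\Pi)$, indexed by a candidate $i$ and a permutation $\Pi$ of the seeds. The latent state is $(o,z^i)$, so $\phi^\star=\phi_i$. Certain hidden variables of each step are read from $\Pi(\text{seed})$ by a fixed map that sends the uniform distribution to their intended joint distribution. Such a map exists for suitable arbitrarily large $N$, because the probabilities involved are rational. Given $\Pi$, these variables, past and present, are functions of the record. Emissions and transitions may therefore depend on them.

The state space consists of the states that are reachable in some $M(i,\Pi)$. If a state is unreachable in one environment, we copy its transitions from another in which it is reachable, and let it emit the observation whose tags all equal its own.

\begin{lemma}\label{lem:template}
Suppose there are an event ``$i$ wins the episode'' and a number $v_0$ with the following properties.
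\begin{enumerate}
\item[(a)] If every value $\Pi(\mathrm{seed})$ is replaced by an independent uniform draw, then $M(i,\cdot)$ generates the reference process until $i$ wins.
\item[(b)] Candidate $i$ can win only if the agent exits at least $m$ times and $i$ is due at each of the first $m$ exits.
\item[(c)] In every $M(i,\Pi)$, every policy has value at most $v_0+\Pr[i\text{ wins}]$.
\item[(d)] Every $M(i,\Pi)$ satisfies Assumptions~\ref{a:sim}--\ref{a:weak}, and $\Vt_0\ge v_0+2\epsilon$.
\end{enumerate}
If $N$ is large enough, a successful algorithm that uses $n$ episodes must have $n+1\ge\epsilon K/(8m\log_2b)$.
\end{lemma}

\begin{proof}
We may assume $n<K$. Draw $i$ and $\Pi$ uniformly, run the algorithm, and then run its output for one more episode. By (c) and (d), $i$ wins this last episode with probability at least $\epsilon/2$.

At most $KH$ seeds are drawn. Conditionally on there being no repetition in either coordinate, the pairs $(\text{seed},\Pi(\text{seed}))$ have the same law as independent uniform pairs. So the replacement in (a) changes any probability by at most $(KH)^2/N$, which we make at most $\epsilon/4$. After the replacement, the interaction up to the first win is with the reference process, which does not depend on $i$.

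Fix a set of $m$ steps of an episode. The number $X$ of candidates that are due at all of them is $\mathrm{Bin}(K,1/K)$, so $\E\,2^X\le e$. There are $\binom Hm\le(eb)^m$ such sets. By Jensen's inequality, the expected maximum of $X$ over them is at most $\log_2(e(eb)^m)\le2m\log_2b$. By (b), this bounds the expected number of candidates that would win a given episode of the reference process. Hence $(n+1)\cdot2m\log_2b/K\ge\epsilon/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The idea is that a rare candidate can recommend exiting by borrowing a tag that many other candidates use, and that the weak decoder therefore shows often.

\textbf{Reference process.} The episode is in \emph{stage} $l\le m$ after $l-1$ exits. A \emph{clock} $t\le b$ counts the steps of the current stage, starting from $1$. The episode becomes \emph{inactive} after the $m$-th exit, or after staying at clock $b$. In inactive steps all tags equal $\bot$ and the reward is $1/2$. A candidate is a \emph{survivor} if it was due at every exit so far. Let $\delta_l=300^{l-m}/4$.

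An active step of stage $l$ draws a uniform sign $e^\star$, and a sign $e$ that equals $e^\star$ with probability $3/4$. Independently, it draws a coin that shows heads with probability $1/4$, and a \emph{look} that is $\tp$, $\bs$ or $\mk$ with probabilities $\frac12-\frac1b$, $\frac12-\frac3b$ and $\frac4b$. The reward is $\frac12+2\delta_le^\star$. The tag $z^\psi$ is $(\tp,e)$ if the look is $\tp$, and $(\bs,e)$ otherwise. The tag of candidate $j$ is given by the first case that applies:
\[
 z^j=\begin{cases}
 (\bs,e)&\text{if $j$ is not a survivor, or the look is }\mk,\\
 (\bs,+1)&\text{if $j$ is due, the look is $\bs$, and either $e=+1$ or the coin shows heads},\\
 (\tp,e)&\text{otherwise.}
 \end{cases}
\]

\textbf{Environments.} In $M(i,\Pi)$, call an active state \emph{special} if $i$ is a survivor, $i$ is due, and $z^i=(\bs,+1)$. The variables read from $\Pi(\text{seed})$ are the due indicators of all candidates and an independent sign $e^\circ$. The law of $e^\circ$ is the reference law of $e^\star$ conditional on the state being special. This law is the same at every step.

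After the seed is drawn, $z^i$ is drawn from its reference law given the survivors and the due indicators. The rest of the step depends on whether the state is special.
\begin{itemize}
\item In a special state, set $e^\star=e^\circ$. The observation is drawn from its reference law given the survivors, the due indicators, $z^i$ and $e^\star$.
\item In any other active state, the sign in $z^i$ equals $e$. The observation is drawn from its reference law given the survivors, the due indicators and $z^i$. Independently, $e^\star$ is drawn from its law given $e$.
\end{itemize}
Candidate $i$ \emph{wins} if the agent exits in an active step of stage $m$ while $i$ is a survivor and is due. The reward is then raised to $1$. Otherwise it is as in the reference process.

This defines a block MDP, and (b) is immediate. In the reference process, $e^\star$ is independent of the observation given $e$, so (a) holds. For fixed $\Pi$, the value $\Pi(\text{seed})$ is uniform given the past, and the unraised reward does not depend on the action. So every unraised reward has mean $1/2$, and (c) holds with $v_0=H/2$.

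\textbf{Accuracy of the weak decoder.} In inactive states $\psi$ is always right. There are four kinds of active state.
\begin{itemize}
\item If $i$ is not a survivor, $\psi$ is right unless the look is $\tp$. Its accuracy is $\frac12+\frac1b$.
\item If $z^i=(\tp,e)$, the look is not $\mk$, and $\psi$ is right when it is $\tp$. Its accuracy is at least $(\frac12-\frac1b)/(1-\frac4b)\ge\frac12+\frac1b$.
\item If $i$ is a survivor with a $\bs$ tag and the state is not special, the look is $\mk$ and $\psi$ is right.
\item In a special state, $\psi$ is right if the look is $\bs$ and $e=+1$. It is wrong only if the look is $\bs$, $e=-1$ and the coin shows heads. For either value of $e^\star$, the odds of being right are at least $\frac14:\frac34\cdot\frac14$. The accuracy is thus at least $\frac47\ge\frac12+\frac1b$.
\end{itemize}

\textbf{Robust value.} Let each set $\Ucal_0$ and $\Ucal_h(s,a)$ consist of the corresponding distributions of all the $M(i,\Pi)$. Define
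\[
 X_{l,b+1}=0,\qquad X_{l,t}=(1-5/b)X_{l,t+1}+\delta_l/(16b).
\]
Then $X_{l,1}=\delta_l\bigl(1-(1-5/b)^b\bigr)/80\ge\delta_l/100$. Give an active state with stage $l$, clock $t$ and tag $(z,e')$ the \emph{bonus} $\delta_le'+\one\{z=\tp\}X_{l,t+1}$. Give inactive states the bonus $0$.

Consider a transition into an active step with stage $l$ and clock $t$. If $i$ is not a survivor, the expected bonus is $0$. If $i$ is a survivor, the expected bonus is at least $X_{l,t}$, for two reasons. First, the tag is of type $\tp$ with probability at least $1-5/b$. Second, its sign equals $e$ except on an event of probability $\frac1b(\frac12-\frac3b)\frac18\ge\frac1{32b}$, where it equals $e+2$.

We claim that $\Vt_h(s)\ge(H-h+1)/2+\text{bonus}(s)$. The proof is by backward induction, using the action stay for $\tp$ tags and exit for $\bs$ tags. Inactive states are immediate. For active states we check each environment.
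\begin{itemize}
\item For the tag $(\tp,e)$, the mean reward is $\frac12+\delta_le$. Since $i$ remains a survivor, the next bonus has mean at least $X_{l,t+1}$.
\item For the tag $(\bs,e)$ in a state that is not special, the mean reward is at least $\frac12+\delta_le$. The next bonus has nonnegative mean.
\item In a special state with $l=m$, the reward is $1\ge\frac12+\delta_m$.
\item In a special state with $l<m$, the reward is at least $\frac12-2\delta_l$. Since $i$ survives the exit, the next bonus has mean at least $X_{l+1,1}\ge3\delta_l$.
\end{itemize}
This proves the claim. Therefore $\Vt_0\ge H/2+X_{1,1}\ge H/2+3\epsilon$, and (d) holds. Lemma~\ref{lem:template} gives the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $\xi=2\eta-1$. A candidate is \emph{alive} if so far the agent has exited exactly at the steps where that candidate was due.

In the reference process, rewards are $0$, and each step is \emph{visible} independently with probability $\xi$. A candidate that is not alive has the tag $\mathsf{dead}$. An alive candidate has its due indicator ($0$ or $1$) as its tag in a visible step, and the tag $?$ otherwise. The tag $z^\psi$ is uniform on $\{0,1\}$ in a visible step, and uniform on $\{?,\mathsf{dead}\}$ otherwise.

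In $M(i,\Pi)$, only the due indicators of candidates $j\ne i$ are read from $\Pi(\text{seed})$. While $i$ is alive, the visibility of a step is drawn in the transition into it. The indicator of $i$ is drawn at the same time if the step is visible, and in the transition out of the step otherwise. Once $i$ is not alive, visibility is drawn by the emission function. Candidate $i$ wins, and a reward of $1$ is paid, if $i$ remains alive through the $m$-th exit. Properties (a)--(c) hold with $v_0=0$.

The latent dynamics do not depend on $i$ or $\Pi$, and we take them as the exact simulator. The weak decoder has accuracy $1/2$ when $i$ is alive, and $(1-\xi)/2=1-\eta$ otherwise.

Consider the policy that exits exactly when the true tag is $1$. It wins if $i$ is due at least $m$ times and the first $m$ of those steps are visible. The number of due steps is $\mathrm{Bin}(bm,1/b)$. A binomial variable with an integer mean has that mean as its median~\cite{kaas}, so this number is at least $m$ with probability at least $1/2$. Hence $\Vt_0\ge\xi^m/2=2\epsilon$, and (d) holds. Lemma~\ref{lem:template} gives the theorem.\qed

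\end{document}
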